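# A Potential Lemma from Symmetry for Homogeneous Bandits and Homogeneous MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the elliptical potential lemma is a consequence of *symmetry*. Call a model *homogeneous* if a group acts transitively on its parameter set $\Theta$ and preserves, for every action, the distance between the predictions of two parameters. Linear models are homogeneous, and so are models in which an unknown phase, rotation or permutation acts on the observation. We prove a potential lemma for all of them. The dimension is replaced by an entropy $D$, which is at most $1+\ln|\Theta|$ when $\Theta$ is finite. In particular, every finite homogeneous class has eluder dimension $O(\log|\Theta|)$. Writing $\iota$ for the logarithm of the number of candidate parameters, plus confidence terms, we deduce two regret bounds:

- For homogeneous bandits with *unknown* noise variances $\sigma_k^2\le\sigma^2$, the regret over $K$ rounds is $O(\min\{\sigma\sqrt{D\iota K},\,D\sqrt{\iota\sum_k\sigma_k^2}\}+D\iota)$. The worst-case rate is optimal up to logarithmic factors.
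- For homogeneous Markov decision processes (MDPs), the regret over $K$ episodes is $O(\sqrt{D\iota\sum_k\mathrm{Var}_k}+D\iota)$, where $\mathrm{Var}_k\le1$ is the variance of the $k$-th return. For finite $\Theta$, this has *no dependence* on the horizon or on the numbers of states and actions.

The proof replaces the determinant by the entropy of a random product of group elements.

## 1 Introduction

The analysis of an optimistic algorithm has two steps. A confidence set ensures that the parameter in use nearly agrees with the truth on past actions. A *potential lemma* then shows that such parameters rarely disagree with the truth on the current action. For linear models, the second step is a calculation with determinants (Dani et al., 2008; Abbasi-Yadkori et al., 2011).

Zhang, Yang, Ji and Du (2021) clip their statistics to obtain variance-aware confidence sets, and this destroys the determinant. They therefore prove a new lemma. For a convex $f$ of at most quadratic growth and vectors in the unit ball of $\mathbb R^d$,

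$$\sum_{i=1}^t\min\left\{\frac{f(x_i^\top\mu_i)}{\sum_{j<i}f(x_j^\top\mu_i)+\ell^2},1\right\}\le\widetilde O(d^4).\tag{1}$$

Two features of the linear model remain in (1). The terms are convex, and they depend on a pair of parameters only through the difference $\mu=\theta-\theta'$. The second feature is invariance under translations, and it makes sense for any group. This suggests a question:

> **Does invariance alone, without linearity, convexity or commutativity, imply a potential lemma, and with it variance-aware and horizon-free regret?**

As an example, suppose that a system draws a string of length $n$ from an arbitrary known kernel $P_0(\cdot\mid s,a)$. An unknown permutation then rearranges the string to form the next state. Written as a linear mixture MDP, this model has $n!$ base models. Yet its parameter has only $O(n\log n)$ bits, and one may hope for regret $O(n\log n\sqrt K)$. A short description alone is not enough: finding one good arm among $n!$ takes $\Omega(n!)$ rounds.

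### 1.1 Our Contributions

We answer the question affirmatively.

**Homogeneous Bandits.** Theorem 4 gives a regret bound that adapts to unknown variances. For instance, if action $x$ reveals a noisy copy of $e^{\mathrm ix^\top\theta}$ with $\|x\|\le B$, the regret is $\widetilde O(d\sqrt K)$ and depends only logarithmically on $B$.

**Homogeneous MDP.** Theorem 5 gives a horizon-free bound that scales with the variances of the returns. At constant confidence it is $O(n\log n\sqrt K)$ in the permutation example, for every $P_0$ and every horizon. To our knowledge, no bound polynomial in $n$ was known. The theorem also recovers the known $\widetilde O(d\sqrt K+d^2)$ rate for linear mixture MDP.

### 1.2 Main Difficulties and Technical Innovations

**Limitations of Existing Potential Arguments.** The proof of (1) tracks volumes of convex sublevel sets. For phases these sets are disconnected, and for permutations there is no convexity to use.

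Without noise, the consistent group elements form a coset of a subgroup, which at least halves after each mistake. This argument does not survive noise. For prime $q$, one exact value of $e^{2\pi\mathrm ix\theta/q}$ determines $\theta\in\mathbb Z_q$, whereas $\Omega(\log q)$ noisy values are needed.

One can try to control approximate subgroups by the triangle inequality. Appendix B shows that any argument using only invariance and the triangle inequality loses nearly a factor $\log|\Theta|$.

**The Invariant Potential Lemma.** Let a group $G$ act on $\Theta$. An *invariant Hilbert metric* is a function $\rho(\theta,\theta')=\|\phi(\theta)-\phi(\theta')\|$, where $\phi$ maps into a real Hilbert space, such that $\rho(g\theta,g\theta')=\rho(\theta,\theta')$ for all $g\in G$. Distinct points may have distance zero.

A function $f:[0,\infty)\to[0,\infty)$ is *admissible* if $f(0)=0$, $f$ is nondecreasing and $f(u)/u^2$ is nonincreasing. Convexity is not required.

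**Theorem 1 (Invariant Potential Lemma).** *Let $G$ act transitively on a finite set $\Theta$. Let $\rho_1,\dots,\rho_t$ be invariant Hilbert metrics, let $f$ be admissible, and let $\beta>0$. Given pairs $(\theta_i,\theta_i')$, put $F_{ji}=f(\rho_j(\theta_i,\theta_i'))$. If $\sum_{j<i}F_{ji}\le\beta$ for all $i$, then*

$$\sum_{i=1}^t\min\{F_{ii}/\beta,1\}\le288\ln|\Theta|.$$

The bound does not involve $t$, $\beta$, $|G|$ or the dimensions of the Hilbert spaces. The coordinate metrics on $\mathbb Z_2^m$ show that its order is optimal. Theorem 9 extends it to infinite $\Theta$.

**Corollary 2.** *Let $\{\rho_a\}$ be a finite family of invariant Hilbert metrics on a finite transitive $G$-set $\Theta$.*

*(a) Its eluder dimension is at most $288\ln|\Theta|$ at every scale. That is, if $\sum_{j<i}\rho_{a_j}(\theta_i,\theta_i')^2\le\epsilon^2<\rho_{a_i}(\theta_i,\theta_i')^2$ for all $i\le t$ and some $\epsilon>0$, then $t\le288\ln|\Theta|$.*

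*(b) There is a distribution $\pi$ on actions such that, for all $\theta,\theta'$,*

$$\max_a\rho_a(\theta,\theta')^2\le288\ln|\Theta|\cdot\mathbb E_{a\sim\pi}\,\rho_a(\theta,\theta')^2.$$

Part (b) is a nonlinear analogue of the design theorem of Kiefer and Wolfowitz (1960). Taking $G=\mathbb R^d$ also determines the order of (1).

**Corollary 3.** *Let $f$ be even and admissible on $[0,\infty)$, with $f(u)\le u^2$, and let $\ell\in(0,1]$. The sum in (1) is $O(d\log^2(2t/\ell))$. This order is attained by convex functions $f$.*

Lemma 1 of Zhang et al. is stated with one logarithmic factor and proved with three. Corollary 3 shows that two are necessary. Their regret bounds are unaffected.

**Entropy of a Random Product.** Write the $i$-th pair as $(g_io,o)$ for a base point $o$, and multiply a random subsequence of the $g_i^{\pm1}$ in order. We show that such a product moves only diffusively in each invariant Hilbert metric. Once the earlier factors are removed, $\rho_j$ therefore detects whether $g_j$ was used. Every surprising round thus adds information to a single random point of $\Theta$, whose entropy is at most $\ln|\Theta|$. The proof is in Appendix C.

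## 2 Related Work

**Potential Lemmas.** Kim et al. (2022) avoid (1) by a counting argument for quadratic potentials. Sums like (1) also occur as sensitivities in coreset constructions, where bounds nearly linear in $d$ are known (Musco et al., 2022; Woodruff and Yasuda, 2022). So the dependence on $d$ in Corollary 3 is within reach of existing methods. Those methods require linear features.

**Eluder Dimension.** Russo and Van Roy (2013) and Osband and Van Roy (2014) bound the eluder dimension of tabular, linear and generalized linear classes. G. Li et al. (2022) note how few other examples are known. They show that parities on $d$ bits have eluder dimension at most $d$ but no small generalized linear representation. X. Li (2026) studies learning a group element from its action, including mistake bounds for exactly realizable sequences. Corollary 2(a) covers every group and every noise scale.

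**Groups.** The closest technique comes from Cayley graph sparsification (Basu et al., 2025; Hsieh et al., 2025). Basu et al. find a relation among logarithmically many generators and bound a related complexity parameter by $O(\log^2|G|)$. Basu et al. (2026) obtain optimal sparsifiers for abelian groups. These works treat unordered sums over generators, whereas we treat sequential sums over metrics. For abelian groups, Fourier duality links the two viewpoints.

Entropy increments of random walks go back to Kaimanovich and Vershik (1983). Our diffusion estimate is a relative of Markov type 2 (Ball, 1992) and of the quantum union bound (Gao, 2015).

**Variance-Aware and Horizon-Free Regret.** The bounds of Zhang et al. were improved to $\widetilde O(d\sqrt K+d^2)$ for linear mixture MDP (Kim et al., 2022; Zhou and Gu, 2022), and to $\widetilde O(d\sqrt{\sum_k\sigma_k^2}+d)$ for linear bandits (Zhao et al., 2023). Pacchiano (2025) and Wang et al. (2024) give bounds for general classes in terms of an eluder dimension. Our confidence sets follow known patterns. The new step is to control the resulting potentials by symmetry.

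## 3 Preliminaries

**Notations.** A group $G$ acts transitively on a possibly infinite set $\Theta$. The learner knows a finite set $\Theta_0\subseteq\Theta$ containing the true parameter $\theta^*$. For a continuous model, $\Theta_0$ may be a fine grid. We fix a failure probability $\delta\in(0,1/2]$, and write $\mathsf{clip}(z)=z/\max\{1,\|z\|\}$ and $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Homogeneous Bandits.** Each action $a$ has a known map $\phi_a$ such that $\rho_a(\theta,\theta')=\|\phi_a(\theta)-\phi_a(\theta')\|$ is an invariant Hilbert metric. In round $k$, an adaptive adversary presents a finite set $\mathcal A_k$. The learner picks $a_k\in\mathcal A_k$ and observes $y_k=\phi_{a_k}(\theta^*)+\varepsilon_k$. Its reward is $\langle c_{a_k},y_k\rangle$, where the vectors $c_a$ are known and $\|c_a\|\le1$.

Let $\mathbb E_k$ denote expectation given everything that precedes $y_k$. We assume that $\mathbb E_k\varepsilon_k=0$, and that $y_k$ and $\phi_{a_k}(\Theta_0)$ lie in a set of diameter at most $1$. The variance $\sigma_k^2=\sup_{\|u\|\le1}\mathbb E_k\langle u,\varepsilon_k\rangle^2\le1$ is never revealed. The regret is

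$$\mathfrak R^K=\sum_{k=1}^K\Big(\max_{a\in\mathcal A_k}\langle c_a,\phi_a(\theta^*)\rangle-\langle c_{a_k},\phi_{a_k}(\theta^*)\rangle\Big).$$

Up to scaling, the examples include:

- linear bandits, with $\phi_x(\theta)=x^\top\theta$;
- phase measurements, with $\phi_x(\theta)=e^{\mathrm ix^\top\theta}$;
- transformed probes, with $\Theta=G$ and $\phi_a(\theta)=U_a(\theta)v_a$ for any orthogonal representations $U_a$. For instance, the learner submits an image or a hypergraph and sees a noisy rotated or relabelled copy.

**Homogeneous MDP.** An episodic MDP has a standard Borel state space, finitely many actions, horizon $H$, a fixed initial state and known rewards. Each $\theta\in\Theta_0$ specifies a kernel $P_\theta(\cdot\mid s,a)$. The total reward of an episode lies in $[0,1]$ almost surely, under every policy and every candidate. With $V^\pi_\theta$ the value of policy $\pi$, the regret is $\mathfrak R^K=\sum_k(\max_\pi V^\pi_{\theta^*}-V^{\pi_k}_{\theta^*})$.

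For $\kappa\ge1$, the MDP is *$\kappa$-homogeneous* if there are invariant Hilbert metrics $\rho_{s,a}$, possibly depending on $\theta^*$, such that

$$\rho_{s,a}(\theta,\theta^*)^2\le\mathrm{Hel}^2\big(P_\theta(\cdot\mid s,a),P_{\theta^*}(\cdot\mid s,a)\big)\le\kappa\,\rho_{s,a}(\theta,\theta^*)^2\quad\text{for all }\theta\in\Theta_0.\tag{2}$$

Suppose that $\Theta=G$ and $s'=\theta\cdot z$ with $z\sim P_0(\cdot\mid s,a)$. The action of $G$ on states may depend on $(s,a)$. Measurable bijections preserve Hellinger distance, so (2) holds with $\kappa=1$. This covers the permutation example. It also covers $s'=\Phi(s,a)\theta+z$ on $\mathbb R^m$, a torus or $\mathbb Z_q^m$ with any known noise law, extending the Gaussian model of Kakade et al. (2020). Linear mixture MDPs satisfy (2) with $\kappa=9$ (Appendix E).

**Entropy.** An *$\epsilon$-net* of $W\subseteq\Theta$ for a family of metrics is a subset of $\Theta$ that contains, for each $w\in W$, a point within $\epsilon$ of $w$ in all the metrics at once.

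For each $\theta\in\Theta_0$, fix $g_\theta$ with $g_\theta\theta^*=\theta$. Let $W$ be the set of points reached from $\theta^*$ by at most $K$ of the maps $g_\theta^{\pm1}$. We define $D=1+\ln N$, where $N$ is the least size of a $1/(6KH)$-net of $W$ for the metrics of the model. For bandits we take $H=1$.

Thus $D\le1+\ln|\Theta|$ for finite $\Theta$. For translations of $\mathbb R^d$, suppose that $\Theta_0$ lies in the unit ball and all metrics are at most $B\|\theta-\theta'\|^\alpha$, with $B\ge1$ and $0<\alpha\le1$. Covering a ball of radius $2K$ then gives $D=O(\frac d\alpha\log(2BKH))$. Neither algorithm below needs to know $G$ or $D$.

## 4 Algorithm and Theory for Homogeneous Bandits

> **Algorithm 1: Optimism with clipped tests**
>
> Set $\Lambda=\{2^{-j}:0\le j\le\lceil\log_2K\rceil\}$ and $\iota=\ln(2|\Theta_0||\Lambda|^2/\delta)$. For $k=1,\dots,K$:
>
> 1. Let $\Theta_k$ consist of all $\theta\in\Theta_0$ such that, for every $\theta'\in\Theta_0$ and $\eta,\ell\in\Lambda$,
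> $$\sum_{v<k}\ln\left(1+\frac\eta4\left\langle\mathsf{clip}\Big(\frac{\phi_{a_v}(\theta')-\phi_{a_v}(\theta)}{\ell}\Big),\,y_v-\phi_{a_v}(\theta)\right\rangle\right)\le\iota.$$
> 2. Choose $(a_k,\theta_k)$ to maximize $\langle c_a,\phi_a(\theta)\rangle$ over $\mathcal A_k\times\Theta_k$, and play $a_k$. If $\Theta_k$ is empty, play arbitrarily.

**Theorem 4.** *Let $\sigma=\max_k\sigma_k$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathfrak R^K=O\left(\min\Big\{\sigma\sqrt{D\iota K},\ D\sqrt{\iota\textstyle\sum_k\sigma_k^2}\Big\}+D\iota\right).$$

For finite $\Theta$ and constant $\delta$, the worst-case rate is $\log|\Theta|\sqrt K$, up to iterated logarithms of $K$. Appendix B gives a lower bound within a factor $\log\log|\Theta|$ of this rate.

### 4.1 Main Algorithm

The tests are the clipped tests of Zhang et al., written as products in the manner of Waudby-Smith and Ramdas (2024). Each rival $\theta'$ bets that the residuals of $\theta$ point towards its own predictions. The scale $\ell$ sets the clipping level, and $\eta$ sets the stake. A candidate is rejected when some rival has multiplied its capital by more than $e^\iota$.

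### 4.2 Proof Sketch of Theorem 4

Let $f_\ell(u)=u\min\{u/\ell,1\}$, which is admissible. With high probability $\theta^*$ survives, and every $\theta\in\Theta_k$ satisfies

$$\sum_{v<k}f_\ell(u_v)\le\frac\eta2\sum_{v<k}\sigma_v^2\min\{u_v/\ell,1\}^2+\frac{12\iota}\eta,\qquad u_v=\rho_{a_v}(\theta,\theta^*),\tag{3}$$

for all $\eta,\ell\in\Lambda$. The potential lemma turns a bound $\beta$ on the left side into regret $O(K\ell+\beta D)$. Two choices of $(\eta,\ell)$ give the two terms in the minimum. Appendix D has the full proof.

## 5 Algorithm and Theory for Homogeneous MDP

Here the noise law is part of the model, so we use optimistic maximum likelihood (Liu et al., 2023; Wang et al., 2024).

> **Algorithm 2: Optimistic maximum likelihood**
>
> Set $\iota=\ln(3|\Theta_0|/\delta)$. For $k=1,\dots,K$:
>
> 1. Let $\mathcal L_k(\theta)$ be the likelihood of all transitions before episode $k$. Put $\Theta_k=\{\theta\in\Theta_0:\mathcal L_k(\theta)\ge e^{-\iota}\max_{\theta'\in\Theta_0}\mathcal L_k(\theta')\}$.
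> 2. Choose a deterministic policy $\pi_k$ and $\theta_k\in\Theta_k$ to maximize $V^\pi_\theta$, and run $\pi_k$.

**Theorem 5.** *Let $\mathrm{Var}_k$ be the variance of the total reward of $\pi_k$ under $\theta^*$. In a $\kappa$-homogeneous MDP, with probability at least $1-\delta$, Algorithm 2 satisfies*

$$\mathfrak R^K=O\left(\sqrt{\kappa D\iota\textstyle\sum_k\mathrm{Var}_k}+\kappa D\iota\right).$$

Since also $\mathfrak R^K\le K$, the regret is always $O(\sqrt{\kappa D\iota K})$ on this event.

The horizon disappears for the following reason. A sum of squared invariant Hilbert metrics is again a squared invariant Hilbert metric, and the potential lemma does not see the dimension of the Hilbert space. A whole episode therefore counts as *one* term. The proof is in Appendix E.

## 6 Discussions

A transitive symmetry of the observations suffices for efficient exploration, and entropy plays the role of dimension. Our results have three limitations.

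First, both algorithms enumerate $\Theta_0$. Homogeneous bandits include learning parities with noise, so a general polynomial-time algorithm is unlikely.

Second, for linear bandits the total-variance term in Theorem 4 is $\widetilde O(d^{1.5}\sqrt{\sum_k\sigma_k^2})$. This matches Kim et al. (2022) but is a factor $\sqrt d$ above Zhao et al. (2023).

Third, the learner must see the whole observation. Seeing only $\cos(x^\top\theta)$ in place of $e^{\mathrm ix^\top\theta}$ breaks invariance. We do not know whether that class has eluder dimension $\mathrm{poly}(d,\log B)$.

## A Technical Lemmas

**Lemma 6 (Ville's inequality).** *A nonnegative supermartingale started at $1$ ever exceeds $e^\iota$ with probability at most $e^{-\iota}$.*

Inequalities of the next two types are known; see Wang et al. (2024) and Jacod and Shiryaev (2003, Chapter V), respectively. We include proofs.

**Lemma 7.** *If $R\in[0,1]$, then $|\mathbb E_QR-\mathbb E_PR|\le2\sqrt{\mathrm{Var}_P(R)}\,\mathrm{Hel}(P,Q)+\mathrm{Hel}^2(P,Q)$.*

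*Proof.* The densities satisfy $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. Integrate against $R-\mathbb E_PR$, and apply Cauchy–Schwarz to the first term. ∎

**Lemma 8.** *Let $P,Q$ be the trajectory laws of one deterministic policy under two kernels. Let $2c_h$ be the squared Hellinger distance between the kernels at $(s_h,a_h)$, and put $W=\min\{1,\sum_hc_h\}$. Then $\mathrm{Hel}^2(P,Q)\le72\,\mathbb E_PW$.*

*Proof.* Write $\mathfrak h=\mathrm{Hel}(P,Q)$. Let $L_h$ be the square root of the likelihood ratio of $Q$ to $P$ for the first $h$ transitions, and let $L^*=\max_{0\le h\le H}L_h$. Under $P$, the conditional mean of $L_h$ given the past is $(1-c_h)L_{h-1}$. Also $1-\mathbb EL_H=\mathfrak h^2/2$.

Let $\tau$ be the largest $h\le H$ with $\sum_{j\le h}c_j\le1$. This is a stopping time because $c_h$ is known before the $h$-th transition. Hence

$$1-\mathbb EL_\tau=\mathbb E\sum_{h\le\tau}c_hL_{h-1}\le\mathbb E[L^*W].$$

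Since $\tau<H$ implies $W=1$, we also have $\mathbb E[L_\tau-L_H]\le\mathbb E[L^*W]$. Therefore

$$\mathfrak h^2/2\le2\,\mathbb E[L^*W]\le18\,\mathbb EW+2\,\mathbb E(L^*-9)_+.$$

For $u>1$, let $A=\{L^*>u\}$. Splitting $A$ by the first crossing time gives $Q(A)\ge u^2P(A)$. By data processing,

$$\mathfrak h^2\ge\big(\sqrt{Q(A)}-\sqrt{P(A)}\big)^2\ge(u-1)^2P(A).$$

Integrating over $u\ge9$ gives $\mathbb E(L^*-9)_+\le\mathfrak h^2/8$. Thus $\mathfrak h^2/4\le18\,\mathbb EW$. ∎

## B Limitations of Previous Approaches and Lower Bounds

**The triangle inequality is not enough.** Let $\Theta=\mathbb Z_2^m$ with $m$ large, and put $q=\lfloor m/(2\log_2m)\rfloor$ and $t=q^2$. Since $t^{q-1}<2^m$, we can greedily choose $v_1,\dots,v_t$ so that any $q$ of them are linearly independent.

Let $\rho_j$ be the word metric generated by $\{v_i:i\ne j\}$, truncated at $q$. It is translation invariant. Moreover $\rho_j(v_i,0)=1$ for $i\ne j$, and $\rho_i(v_i,0)=q$. With $f(u)=u^2$ and $\beta=q^2$, the sum in Theorem 1 equals $t=\Omega(m^2/\log^2m)$. So the theorem fails for general invariant metrics.

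**Lower bound in Corollary 3.** Fix an integer $L\ge1$ and put $\ell=4^{-L}$. Let $f(u)=u^2$ for $|u|\le\ell$, and $f(u)=2\ell|u|-\ell^2$ otherwise. First take $d=1$. In stage $r=0,\dots,L-1$, for each $a=0,\dots,L-1$, append $2^r8^a$ copies of $(x,\mu)=(4^{-a},\ell4^a)$.

For each such copy, the numerator in (1) is $\ell^2$. The denominator is at most

$$\ell^2+2^{r+1}\ell^2\Big(\sum_{b\le a}2\cdot8^b4^{a-b}+\sum_{b>a}8^b16^{a-b}\Big)\le11\cdot2^r8^a\ell^2.$$

Each pair $(r,a)$ therefore contributes at least $1/11$. Repeating the construction on $d$ coordinate axes gives a sum of at least $dL^2/11$ with $t\le d\,16^L$. For $16^L\ge d$, this is $\Omega(d\log^2(2t/\ell))$.

**Regret lower bound.** Let $K\ge d^2$, $\Theta=\mathbb Z_{8d}^d$, $\Theta_0=\mathcal A_k=\{\pm1\}^d$ and $\gamma=d/(8\sqrt K)$. Action $x$ returns $(Y_1,Y_2)/4$, where $Y_1,Y_2$ are independent signs with means $\gamma\cos\alpha$ and $\gamma\sin\alpha$, and $\alpha=\pi x^\top\theta/(4d)$. The reward is $Y_2/4$. This bandit is homogeneous.

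On $\Theta_0$ we have $|\alpha|\le\pi/4$, so each coordinate with $x_i\ne\theta_i$ costs at least $\gamma/(4d)$. Flipping $\theta_i$ moves the mean of $(Y_1,Y_2)$ by at most $\gamma\pi/(2d)$. The Kullback–Leibler divergence over $K$ rounds is thus at most

$$\frac{K\gamma^2\pi^2}{4d^2(1-\gamma^2)}<\frac12.$$

For uniform $\theta^*$, Pinsker's inequality shows that each coordinate is wrong in each round with probability at least $1/4$. Every learner therefore has expected regret at least $d\sqrt K/128$. This is $\Omega(\sqrt K\log|\Theta|/\log\log|\Theta|)$.

## C Proof of Theorem 1

Fix $o\in\Theta$, elements $g_1,\dots,g_t\in G$ and invariant Hilbert metrics $\rho_1,\dots,\rho_t$. Put $r_i=\rho_i(g_io,o)$. Suppose that the set

$$\{g_1^{\xi_1}\cdots g_t^{\xi_t}o:\xi\in\{-1,0,1\}^t\}$$

has an $\epsilon$-net of size $N$ for these metrics.

**Theorem 9.** *Let $f$ be admissible, $\beta>0$ and $F_{ji}=f(\rho_j(g_io,o))$. If $\sum_{j<i}F_{ji}\le\beta$ for all $i$, then*

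$$\sum_{i:\,r_i\ge6\epsilon}\min\{F_{ii}/\beta,1\}\le288\ln N.$$

This implies Theorem 1. By transitivity, some group element maps the pair $(\theta_i,\theta_i')$ to a pair $(g_io,o)$, and it preserves every $\rho_j$. Then take $\epsilon=0$ and $N=|\Theta|$.

Given $p_1,\dots,p_t\in(0,1/2]$, let $\xi_1,\dots,\xi_t$ be independent. Each $\xi_i$ equals $1$ or $-1$ with probability $p_i/2$ each, and equals $0$ otherwise. Define

$$X_j=g_j^{\xi_j}\cdots g_t^{\xi_t}o,\qquad X_{t+1}=o.$$

### C.1 Random Products Move Diffusively

**Lemma 10.** *For every invariant Hilbert metric $\rho$, every $j$ and every $r>0$,*

$$\mathbb E\rho(X_j,o)^2\le2\sum_{i\ge j}p_i\,\rho(g_io,o)^2,\tag{4}$$

$$\Pr[\rho(X_j,o)\ge r/3]\le18\sum_{i\ge j}p_i\min\{1,\rho(g_io,o)^2/r^2\}.\tag{5}$$

*Proof.* Translate the embedding so that $\phi(o)=0$. The map $\phi(\theta)\mapsto\phi(g_i\theta)$ is a well-defined, distance-preserving bijection of $\phi(\Theta)$. It preserves inner products of differences, so it extends to an affine isometry $A_i$ of the linear span onto itself. Put $b_i=A_i0$, so that $\|b_i\|=\rho(g_io,o)$.

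From $\|A_i^{-1}z\|=\|z-b_i\|$ and $\|z\|=\|A_iz-b_i\|$ we obtain

$$\|A_iz\|^2+\|A_i^{-1}z\|^2-2\|z\|^2=2\langle A_iz-z,b_i\rangle.\tag{6}$$

Let $z_i=\phi(X_i)=A_i^{\xi_i}z_{i+1}$ and $m_i=\mathbb Ez_i$. Put $v_i=A_im_{i+1}-m_{i+1}$ and $w_i=p_i\langle v_i,b_i\rangle$. The right side of (6) is affine in $z$, and $\xi_i$ is independent of $z_{i+1}$. Hence

$$\mathbb E\|z_i\|^2-\mathbb E\|z_{i+1}\|^2=w_i=\mathbb E\|A_i^{\xi_i}m_{i+1}\|^2-\|m_{i+1}\|^2.\tag{7}$$

The random vector $A_i^{\xi_i}m_{i+1}$ has mean $m_i$. It equals $m_{i+1}$ when $\xi_i=0$, and otherwise lies at distance $\|v_i\|$ from $m_{i+1}$. Its variance is therefore at least $(p_i-p_i^2)\|v_i\|^2\ge p_i\|v_i\|^2/2$. With (7), this gives

$$\|m_i\|^2-\|m_{i+1}\|^2\le w_i-p_i\|v_i\|^2/2.$$

Let $S=\sum_{i\ge j}w_i$, which equals $\mathbb E\rho(X_j,o)^2$ by (7). Summing the last display and using $m_{t+1}=0$ gives $\sum_{i\ge j}p_i\|v_i\|^2\le2S$. By Cauchy–Schwarz,

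$$S^2\le\Big(\sum_{i\ge j}p_i\|v_i\|^2\Big)\Big(\sum_{i\ge j}p_i\|b_i\|^2\Big)\le2S\sum_{i\ge j}p_i\|b_i\|^2.$$

This proves (4).

For (5), delete every factor with $\rho(g_io,o)>r$. The probability that this changes $X_j$ is at most the sum of the corresponding $p_i$. Apply (4) and Markov's inequality to the remaining product. ∎

### C.2 The Entropy Inequality

**Lemma 11.** *If $r_i>0$ and $r_i\ge6\epsilon$ for all $i$, then*

$$\sum_ip_i\le\ln N+72\sum_{j<i}p_jp_i\min\{1,\rho_j(g_io,o)^2/r_j^2\}.$$

*Proof.* Let $Z$ be a net point within $\epsilon$ of $X_1$, chosen by a fixed rule. Define

$$Z_j=\big(g_1^{\xi_1}\cdots g_{j-1}^{\xi_{j-1}}\big)^{-1}Z,\qquad T_j=\mathbf 1\{\rho_j(Z_j,o)>r_j/2\},\qquad B_j=|\xi_j|.$$

By invariance, $\rho_j(Z_j,X_j)\le\epsilon\le r_j/6$.

Consider the event $E_j=\{\rho_j(X_{j+1},o)<r_j/3\}$. On this event, invariance and the triangle inequality give $\rho_j(Z_j,g_j^{\xi_j}o)<r_j/2$. Since $\rho_j(g_j^{\xi_j}o,o)=B_jr_j$, it follows that $T_j=B_j$ on $E_j$.

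Put $\alpha_j=\sum_{i>j}p_i\min\{1,\rho_j(g_io,o)^2/r_j^2\}$. The event $E_j$ is independent of $\xi_j$, and by (5) it fails with probability at most $18\alpha_j$. Hence

$$\gamma_j:=\Pr[T_j=1\mid B_j=1]-\Pr[T_j=1\mid B_j=0]\ge1-36\alpha_j.$$

The laws of $T_j$ given $B_j=1$ and given $B_j=0$ are at total variation distances $(1-p_j)|\gamma_j|$ and $p_j|\gamma_j|$ from its unconditional law. Pinsker's inequality therefore bounds the mutual information from below:

$$I(B_j;T_j)\ge2p_j(1-p_j)\gamma_j^2\ge p_j(2\gamma_j-1)\ge p_j(1-72\alpha_j).$$

Finally, $T_j$ is a function of $(Z,\xi_{<j})$, and the $\xi_j$ are independent. The chain rule and data processing give

$$\ln N\ge I(\xi;Z)=\sum_jI(\xi_j;Z,\xi_{<j})\ge\sum_jI(B_j;T_j)\ge\sum_jp_j(1-72\alpha_j).\qquad∎$$

*Proof of Theorem 9.* Delete all indices with $r_i<6\epsilon$ or $F_{ii}=0$. The hypotheses pass to the remaining subsequence, on which $r_i>0$. Set $p_i=\min\{F_{ii}/\beta,1\}/144$.

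Admissibility gives $\min\{1,u^2/r^2\}\le f(u)/f(r)$ whenever $f(r)>0$. So for each $i$,

$$\sum_{j<i}p_j\min\{1,\rho_j(g_io,o)^2/r_j^2\}\le\sum_{j<i}p_j\frac{F_{ji}}{F_{jj}}\le\sum_{j<i}\frac{F_{ji}}{144\beta}\le\frac1{144}.$$

Lemma 11 now gives $\sum_ip_i\le\ln N+\frac12\sum_ip_i$. Hence $144\sum_ip_i\le288\ln N$. ∎

### C.3 Proofs of the Corollaries

*Proof of Corollary 2.* Part (a) is Theorem 1 with $f(u)=u^2$ and $\beta=\epsilon^2$.

For (b), invariance lets us take $\theta'=o$. Let $M(\theta)=\max_a\rho_a(\theta,o)^2$, and assume $M$ is not identically zero. By the minimax theorem, it suffices to show that every distribution $q$ on $\{M>0\}$ satisfies

$$\gamma:=\max_a\mathbb E_{\theta\sim q}\big[\rho_a(\theta,o)^2/M(\theta)\big]\ge\frac1{288\ln|\Theta|}.$$

Put $\lambda=2\ln|\Theta|$. List the support of $q$ as $g_1o,g_2o,\dots$ in nonincreasing order of $M$. Repeat points as needed, so that the copies of $\theta$ can be given weights $p_i\le1/2$ with total $\lambda q(\theta)$. Let $\rho_i$ be a metric attaining $M(g_io)$.

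For $j<i$ we have $r_j^2\ge M(g_io)$, so $\sum_{i>j}p_i\rho_j(g_io,o)^2/r_j^2\le\lambda\gamma$. Lemma 11 gives $\lambda\le\lambda/2+72\lambda^2\gamma$. Thus $\gamma\ge1/(144\lambda)$. ∎

*Proof of Corollary 3.* Let $\mathbb R^d$ act on itself by translation. Take $o=0$, $g_i=\mu_i$, $\rho_j(\theta,\theta')=|x_j^\top(\theta-\theta')|$ and $\epsilon=\ell/(6\sqrt t)$. All products lie in the ball of radius $t$, so we may take $N\le(1+2t/\epsilon)^d$.

The indices with $r_i<6\epsilon$ contribute at most $1$ in total. Group the others by the interval $[2^m\ell^2,2^{m+1}\ell^2)$ containing their denominator. There are $O(\log(2t/\ell))$ groups. Theorem 9 with $\beta=2^{m+1}\ell^2$ bounds the contribution of each group by $576\ln N$. The lower bound is in Appendix B. ∎

## D Missing Proofs in Section 4

**Optimism.** For $\theta=\theta^*$, the exponential of each test statistic is a nonnegative martingale. By Lemma 6 and a union bound, $\theta^*\in\Theta_k$ for all $k$ with probability at least $1-\delta/2$.

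**Proof of (3).** Fix $\theta,\eta,\ell$ and consider the rival $\theta'=\theta^*$. Put

$$\Delta_v=\phi_{a_v}(\theta^*)-\phi_{a_v}(\theta),\qquad w_v=\tfrac\eta4\mathsf{clip}(\Delta_v/\ell),\qquad x_v=\langle w_v,\Delta_v+\varepsilon_v\rangle.$$

Then $|x_v|\le1/4$, and $m_v:=\mathbb E_vx_v=\frac\eta4f_\ell(u_v)$. Also $\mathbb E_vx_v^2\le m_v/4+\|w_v\|^2\sigma_v^2$. Since $(1+x)^{-1}\le1-x+\frac43x^2$ for $|x|\le1/4$,

$$\mathbb E_v(1+x_v)^{-1}\le\exp\big(-\tfrac23m_v+\tfrac43\|w_v\|^2\sigma_v^2\big).$$

By Lemma 6 and a union bound, with probability at least $1-\delta/2$, for all $k,\theta,\eta,\ell$,

$$\sum_{v<k}\big(\tfrac23m_v-\tfrac43\|w_v\|^2\sigma_v^2\big)\le\iota+\sum_{v<k}\ln(1+x_v).$$

For $\theta\in\Theta_k$, the right side is at most $2\iota$. Multiplying by $6/\eta$ gives (3).

**Bounding the Regret.** Assume both events hold, and let $r_k=\rho_{a_k}(\theta_k,\theta^*)\le1$. Optimism gives $\mathfrak R^K\le\sum_kr_k$.

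Suppose that for some $\ell\in\Lambda$ and $\beta\ge1$, the left side of (3) at $\theta=\theta_k$ is at most $\beta$ for every $k$. Theorem 9 is deterministic, so it applies to the realized sequence with $o=\theta^*$, $g_k=g_{\theta_k}$ and $\epsilon=1/(6K)$. The rounds with $r_k<1/K$ contribute at most $1$. Using $r_k\le\ell+f_\ell(r_k)$ and $f_\ell(r_k)\le\beta$, we obtain

$$\mathfrak R^K\le1+K\ell+288\beta D.\tag{8}$$

*Total variance.* Let $V=\sum_k\sigma_k^2\le K$. Take $\ell=\min\Lambda\le1/K$, and take $\eta\in\Lambda$ within a factor $2$ of $\min\{1,\sqrt{\iota/V}\}$. By (3), we may use

$$\beta=\eta V/2+12\iota/\eta=O(\sqrt{\iota V}+\iota).$$

Then (8) gives $\mathfrak R^K=O(D\sqrt{\iota V}+D\iota)$.

*Maximum variance.* Given $\ell\in\Lambda$, let $\eta$ be the largest element of $\Lambda$ with $\eta\sigma^2\le\ell$. It exists because $\sigma\le1$. Since $\min\{u/\ell,1\}^2\le f_\ell(u)/\ell$, the variance term in (3) is at most half of the left side. We may therefore use $\beta=24\iota/\eta\le48\iota(1+\sigma^2/\ell)$, and (8) gives

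$$\mathfrak R^K=O(K\ell+D\iota\sigma^2/\ell+D\iota).$$

If $\sigma\sqrt{D\iota/K}>1$, the claim follows from $\mathfrak R^K\le K$. Otherwise, take $\ell$ within a factor $2$ of $\max\{1/K,\sigma\sqrt{D\iota/K}\}$. This gives $\mathfrak R^K=O(\sigma\sqrt{D\iota K}+D\iota)$ and proves Theorem 4. ∎

## E Missing Proofs in Section 5

### E.1 Proof of Theorem 5

Let $E_k(\theta)$ be the sum of the squared Hellinger distances between $P_\theta$ and $P_{\theta^*}$ at the $H$ state–action pairs visited in episode $k$. For each $\theta$, both

$$\frac{\mathcal L_k(\theta)}{\mathcal L_k(\theta^*)}\qquad\text{and}\qquad\sqrt{\frac{\mathcal L_k(\theta)}{\mathcal L_k(\theta^*)}}\exp\Big(\frac12\sum_{j<k}E_j(\theta)\Big)$$

are nonnegative supermartingales. For the second, each transition contributes a square-root ratio with conditional mean $1-\mathrm{Hel}^2/2\le e^{-\mathrm{Hel}^2/2}$. By Lemma 6, with probability at least $1-2\delta/3$, for all $k$,

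$$\theta^*\in\Theta_k\qquad\text{and}\qquad\sum_{j<k}E_j(\theta_k)\le3\iota.\tag{9}$$

Define $\rho_k^2=\sum_h\rho_{s_h^k,a_h^k}^2$. The direct sum of the embeddings shows that $\rho_k$ is an invariant Hilbert metric. The net defining $D$ has accuracy $\epsilon=1/(6K\sqrt H)$ for these metrics.

By (2) and (9), Theorem 9 applies with $f(u)=u^2$ and $\beta=3\iota$. The omitted indices contribute at most $36K\epsilon^2\le1$. So $W_k=\min\{1,E_k(\theta_k)\}$ satisfies

$$\sum_kW_k\le\kappa\sum_k\min\{1,\rho_k(\theta_k,\theta^*)^2\}\le\kappa(1+864\,\iota\ln N)\le864\,\kappa D\iota.$$

Let $\overline W_k$ be the conditional mean of $W_k$ at the start of episode $k$. Since $e^{-w}\le1-w/2$ on $[0,1]$, the process $\exp\sum_{j\le k}(\overline W_j/2-W_j)$ is a supermartingale. Hence $\sum_k\overline W_k\le2\sum_kW_k+2\iota$ with probability at least $1-\delta/3$.

Let $\mathfrak h_k$ be the Hellinger distance between the trajectory laws of $\pi_k$ under $\theta^*$ and $\theta_k$. Lemma 8 gives

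$$\sum_k\mathfrak h_k^2\le72\sum_k\overline W_k=O(\kappa D\iota).$$

By optimism, Lemma 7 and Cauchy–Schwarz,

$$\mathfrak R^K\le\sum_k\big(V_{\theta_k}^{\pi_k}-V_{\theta^*}^{\pi_k}\big)\le2\sqrt{\sum_k\mathrm{Var}_k}\sqrt{\sum_k\mathfrak h_k^2}+\sum_k\mathfrak h_k^2.$$

This proves the theorem. ∎

### E.2 Linear Mixture MDP

Let $P_\theta=\sum_{i=1}^d\theta_iP_i$ on a countable state space, with $\Theta_0$ in the probability simplex. Put

$$\psi_p(u)=\sqrt{p^2+u^2}-p.$$

Schoenberg (1938) shows that $\sqrt{b((u-u')^2)}$ is a Hilbert metric on $\mathbb R$ whenever $b$ is continuous, $b(0)=0$ and $b'$ is completely monotone. This applies to $b(x)=\sqrt{p^2+x}-p$. Hence

$$\rho_{s,a}(\theta,\theta')^2=\frac13\sum_{s'}\psi_{P_{\theta^*}(s'\mid s,a)}\Big(\sum_i(\theta_i-\theta_i')P_i(s'\mid s,a)\Big)$$

defines a translation-invariant Hilbert metric on $\mathbb R^d$.

For $u\ge-p$ and $u\ne0$,

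$$\frac{(\sqrt{p+u}-\sqrt p)^2}{\psi_p(u)}=\frac{\sqrt{p^2+u^2}+p}{(\sqrt{p+u}+\sqrt p)^2}.$$

This ratio lies in $[1/(2\sqrt2),1]$ when $u>0$, and in $[1/2,1+\sqrt2]$ when $u<0$. Both intervals lie in $[1/3,3]$, so (2) holds with $\kappa=9$.

Finally, $\psi_p(u)\le|u|$ gives $\rho_{s,a}^2\le\|\theta-\theta'\|_1$, so $D=O(d\log(2dKH))$. If $\Theta_0$ is a polynomially fine grid, then $\iota=\widetilde O(d)$, and Theorem 5 gives regret $\widetilde O(d\sqrt{\sum_k\mathrm{Var}_k}+d^2)$.
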